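# The Power of the Revealed Preference Test of Expected Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many randomly drawn budgets the revealed preference test of risk-averse expected utility needs in order to detect a departure of size $\varepsilon$. Up to logarithms, $1/\varepsilon$ budgets suffice, for any number of states and any distribution of budgets, with no smoothness assumption on choice. The general bound of Gauthier, Malhotra and Troccoli Moretti is of order $\varepsilon^{-(S+2)}$ with $S$ states. We then compute the power curve itself. Against local alternatives with $n\varepsilon\to t$, limiting power is given by an explicit series until $t$ reaches a threshold, where it jumps to one. The threshold is determined by the leading eigenvalue of an integral operator. We bound it on both sides by distances from expected utility, with the sharp constant $0.6627\ldots$, and evaluate it for mistaken beliefs and for disappointment aversion. The same argument gives the limit law of the Echenique–Imai–Saito index.

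**Keywords:** revealed preference, expected utility, statistical power, Poisson approximation

**JEL classification:** C12, C91, D11, D81

## 1 Introduction

Experimenters often present a subject with random budgets over state-contingent payoffs and check whether a concave expected utility function explains her choices. Many subjects who are consistent with utility maximisation fail this check. What a failure means depends on how small a departure the test can detect.

Gauthier, Malhotra and Troccoli Moretti (2026), henceforth GMT, provide a framework for such questions, in which behaviour is fixed and power is computed over the draw of budgets. Their simulations suggest that the revealed preference (RP) test of expected utility is far more sensitive than the test of utility maximisation. Their theorems cannot account for the difference. The bounds come from learning an arbitrary Lipschitz demand, so they are the same for every model tested.

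As an illustration, take two equally likely states and budget intercepts that are independent and log-uniform over a factor of ten. A subject has logarithmic utility, but weights the worse outcome by an extra factor $e^{\varepsilon}$. She maximises a well-behaved preference and never buys a dominated portfolio. How many budgets are needed to reject expected utility with probability 70%? How many for 99.9%? We show that, as $\varepsilon\to0$, both numbers are asymptotic to the same quantity, approximately $1.27/\varepsilon$.

The test is sensitive because expected utility leaves free only one function of one variable. When all observed payoffs are placed on a line, neighbours are about $1/n$ apart, and concavity orders their marginal utilities with slack of that size. Each budget links distant points of the line through a first-order condition. The test rejects when the errors in these conditions, summed around some closed tour, exceed the total slack.

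We obtain three sets of results. First, $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ budgets suffice against every bounded choice function at distance $\varepsilon$ from expected utility, and no test can do with $o(1/\varepsilon)$. Second, against local alternatives with $n\varepsilon\to t$,

$$
\text{Power}\ \longrightarrow\
\begin{cases}1-e^{-\Lambda(t)}, & t<t_c,\\ 1, & t>t_c,\end{cases}
$$

where $\Lambda$ is an explicit power series that is still finite at $t_c$. Third, we relate $t_c$ to the design and to the part of the departure that no change of utility function can absorb.

Section 2 sets out the model. Section 3 gives the finite-sample bound (Theorem 3.1). Section 4 derives the power curve, the law of the index and the bounds on the threshold (Theorems 4.1–4.3), followed by two examples. Section 5 concludes, and the proofs are in the Appendix.

### 1.1 Related Literature

The test we study is due to Varian (1983) and Green and Srivastava (1986). Kubler, Selden and Wei (2014) and Echenique and Saito (2015) express it as a condition on cycles. Echenique, Imai and Saito (2023) and de Clippel and Rozen (2023) turn it into an index of departure. Polisson, Quah and Renou (2020) give a different test, which does not assume concavity. Experiments with random budgets of this kind include Choi, Fisman, Gale and Kariv (2007).

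The power of RP tests is usually assessed against random choice (Bronars, 1987; Beatty and Crawford, 2011). In that tradition, Crawford and Tian (2026) show that the test of utility maximisation loses its content as the number of goods grows. We follow GMT in considering alternatives close to the model. We know of no earlier formula for the power of the expected utility test against such alternatives, or for the limit law of its index.

Our finite-sample result uses GMT's reduction of testing to learning, which builds on Beigman and Vohra (2006). The closest learning bounds are those of Balcan et al. (2014), for separable utilities with a bounded number of linear pieces, and of Zadimoghaddam and Roth (2012), for separable utilities with bounded second derivatives. The idea of recording marginal utility on a grid comes from the latter. We use all grid sizes at once and restrict neither kinks nor curvature.

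The closest mathematical antecedent is Mathieu and Wilson (2013). They found a jump in the limit law of the minimum mean cycle of a complete graph with independent exponential weights. We follow their plan of a Poisson approximation for short cycles and a first-moment bound for long ones. Here the weights are signed, dependent and inhomogeneous, so their scalar calculation is replaced by an operator. The resulting critical value has the form of the speed of a multitype branching random walk (Biggins, 1976).

## 2 Setup

There are $S\ge2$ states. A *budget* $\omega=(p,I,\pi)$ consists of prices $p\in\mathbb R^S_{>0}$, income $I>0$ and strictly positive objective probabilities $\pi$. We write $r_s=\log(p_s/\pi_s)$. A *choice function* is a measurable map $g$ with $g(\omega)\in\mathbb R^S_{\ge0}$ and $p\cdot g(\omega)=I$. The analyst draws $\omega^1,\dots,\omega^n$ independently from a distribution $\mu$ and observes $x^i=g(\omega^i)$.

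Let $\mathcal U$ be the set of continuous, concave, strictly increasing functions $u:[0,\infty)\to\mathbb R$. Let $X_u(\omega)$ be the set of maximisers of $\sum_s\pi_su(x_s)$ subject to $x\ge0$ and $p\cdot x\le I$. A bundle $x$ costing $I$ belongs to $X_u(\omega)$ if and only if, for some $\lambda>0$,

$$
\lambda e^{r_s}\in\partial u(x_s)\quad\text{for all }s, \tag{1}
$$

where $\partial u$ is the superdifferential. We say that $u$ *rationalises* the data if $x^i\in X_u(\omega^i)$ for all $i$. The test $\mathcal T$ rejects when no $u\in\mathcal U$ does so. It has size zero, and its *power* is its probability of rejection.

**Definition 1 (Index).** $Z_n$ is the least $c\ge0$ for which there are $u\in\mathcal U$ and $m^i_s\in\partial u(x^i_s)$ with

$$
\big|\,r^i_s-r^i_{s'}-\log(m^i_s/m^i_{s'})\,\big|\le c\quad\text{for all }i,s,s'.
$$

Thus $\mathcal T$ rejects exactly when $Z_n>0$. The index of Echenique, Imai and Saito is $e^{Z_n}-1$.

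**Definition 2 (Violation).** For $k\ge1$, a *$k$-cycle* is a sequence $(i_j,s_j,s_j')_{j\in\mathbb Z/k}$, taken up to rotation, with distinct observations $i_j$ and states $s_j\ne s_j'$. It is a *$c$-violation* if

$$
x^{i_j}_{s'_j}<x^{i_{j+1}}_{s_{j+1}}\ \text{ for all }j,
\qquad\text{and}\qquad
\sum_j\big(r^{i_j}_{s_j}-r^{i_j}_{s'_j}\big)>kc. \tag{2}
$$

The following is a form of Theorem 2 of Echenique, Imai and Saito (2023) that is convenient for counting.

**Lemma 1.** *For $c\ge0$, we have $Z_n\le c$ if and only if there is no $c$-violation.*

## 3 Finite-Sample Theory

We measure errors with the price-weighted norm $\|x\|_\omega=\sum_sp_s|x_s|/\sum_sp_s$, and set

$$
\mathsf{err}(g,u)=\int\min_{x\in X_u(\omega)}\|g(\omega)-x\|_\omega\,d\mu,
\qquad
d(g)=\inf_{u\in\mathcal U}\mathsf{err}(g,u).
$$

For fixed $S$ and bounded relative prices, this error is within constant factors of the Euclidean one used by GMT.

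**Theorem 3.1.** *Let $S$ and $\mu$ be arbitrary, and let $g$ take values in $[0,M]^S$. For $n\ge2$ and $\delta\in(0,1)$, put*

$$
\varepsilon(n,\delta)=\frac Mn\Big(68\log_2^2n+4\log_2\frac1\delta\Big).
$$

*With probability at least $1-\delta$, every $u\in\mathcal U$ that rationalises the data has $\mathsf{err}(g,u)\le\varepsilon(n,\delta)$. In particular, $\mathcal T$ has power at least $1-\delta$ whenever $d(g)>\varepsilon(n,\delta)$.*

The number of states does not enter the bound, and neither $g$ nor the rationalising demand need be continuous. By comparison, GMT's bound with fixed probabilities and normalised income calls for about $\varepsilon^{-(S+2)}$ observations and a known Lipschitz constant.

*Remark.* The rate is optimal up to logarithms among all tests. Take two equally likely states and $I=2$. With probability $1-\varepsilon$, let $p=(1,1)$ and $g=(1,1)$. Otherwise let $p=(2,1)$ and $g=(1,0)$. On the second budget (1) forces $x_1\le x_2$, so $d(g)\ge4\varepsilon/9$. Unless that budget is drawn, the data coincide with those of a strictly risk-averse maximiser. Hence the power of any test exceeds its size by at most $n\varepsilon$.

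## 4 Power Analysis

We now let the departure shrink at rate $1/n$ and find the exact limit of the rejection probability.

### 4.1 Local Alternatives

Fix a $C^2$ function $u$ on $(0,\infty)$ with $u'>0$ and $u''<0$, and a family of strictly positive choice functions $g^\varepsilon$. Define the random variables

$$
y^\varepsilon_s=-\log u'(g^\varepsilon_s),
\qquad
\xi^\varepsilon_{ss'}=\frac{(r_s+y^\varepsilon_s)-(r_{s'}+y^\varepsilon_{s'})}{\varepsilon}.
$$

The *level* $y_s^\varepsilon$ is an increasing transformation of consumption. The *wedge* $\xi^\varepsilon_{ss'}$ is the log difference between the price ratio and the marginal rate of substitution, in units of $\varepsilon$.

**Assumption 1 (Bounds).** There is a constant $B$ such that, for all small $\varepsilon$:

1. $|y_s^\varepsilon|\le B$ and $|\xi^\varepsilon_{ss'}|\le B$ almost surely.
2. For each partition of the states into $j$ blocks, consider the law of $y^\varepsilon$ restricted to vectors whose coordinates are equal exactly within blocks. It has density at most $B\varepsilon^{S-j}$ in the $j$ block values.

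If ties have probability zero, part 2 just says that $y^\varepsilon$ has a bounded density. Allowing occasional ties accommodates preferences with a kink at certainty.

Under Assumption 1 there are measures $J^\varepsilon(y,y';\cdot)$ on $[-B,B]$, of uniformly bounded mass and vanishing for $(y,y')\notin[-B,B]^2$, such that for all bounded measurable $F$,

$$
\sum_{s\ne s'}\mathbb E\big[F(y_s^\varepsilon,y_{s'}^\varepsilon,\xi^\varepsilon_{ss'});\ y_s^\varepsilon\ne y_{s'}^\varepsilon\big]
=\int F(y,y',\xi)\,J^\varepsilon(y,y';d\xi)\,dy\,dy'.
$$

**Assumption 2 (Limit).** These measures can be chosen so that, for some kernel $J$:

1. For almost every $(y,y')\in\mathbb R^2$, and for almost every point of the diagonal, $J^\varepsilon(y,y'-\varepsilon w;\cdot)\to J(y,y';\cdot)$ weakly for all $w>0$.
2. The set $V=\{y:\int J(y,y';\mathbb R)\,dy'>0\}$ cannot be split into sets $V_1,V_2$ of positive measure with $J=0$ almost everywhere on $V_1\times V_2$.

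Part 2 says that the budgets connect all consumption levels. Both assumptions hold for smooth additive perturbations, the form of alternative that GMT simulate.

**Proposition 1.** *Let $\pi$ be fixed. Suppose $q=p/I$ has a continuous density, compactly supported in $\mathbb R^S_{>0}$, whose positivity set is connected. Suppose $u'(0+)=\infty$, let $x(q)$ be the demand of $u$, and let $f$ be $C^1$ on $\mathbb R^S_{>0}$ with $q\cdot f(q)=0$. Then $g^\varepsilon=x+\varepsilon f$ satisfies Assumptions 1 and 2. The kernel $J$ is generated by*

$$
y_s=-\log u'(x_s),\qquad \xi_{ss'}=A(x_s)f_s-A(x_{s'})f_{s'},\qquad A=-u''/u'.
$$

The condition on $q$ holds, for example, when $(p,I)$ is uniform on a box in $\mathbb R^{S+1}_{>0}$.

### 4.2 The Limiting Power Curve

Assumptions 1 and 2 are maintained from here on. Let $J_k$ be the measure $\prod_{j=1}^kJ(y_j,y_{j+1};d\xi_j)\,dy_j$, with $y_{k+1}=y_1$, and let $\Sigma=\xi_1+\dots+\xi_k$. Define

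$$
\nu_k(t,z)=\frac{t^k}{k\cdot k!}\int(\Sigma-kz)_+^k\,dJ_k,
\qquad
\Lambda(t,z)=\sum_{k\ge1}\nu_k(t,z),
$$

and write $\Lambda(t)=\Lambda(t,0)$. Let $\rho(\theta)$ be the spectral radius of the operator on $L^2(\mathbb R)$ with kernel

$$
K_\theta(y,y')=\int e^{\theta\xi}J(y,y';d\xi).
$$

The threshold is

$$
t_c=\sup_{\theta>0}\frac{\theta}{\rho(\theta)}\in(0,\infty].
$$

**Theorem 4.1.** *Let $\varepsilon\to0$ and $n\varepsilon\to t\in(0,\infty)$. The power of $\mathcal T$ against $g^\varepsilon$ converges to $1-e^{-\Lambda(t)}$ if $t<t_c$, and to $1$ if $t>t_c$. If $t_c<\infty$, then $\Lambda(t_c)<\infty$, so the limiting curve jumps by $e^{-\Lambda(t_c)}>0$ at $t_c$.*

The term $\nu_k(t,0)$ is the limiting expected number of violations of length $k$. At the threshold these terms are $O(k^{-3/2})$, so their sum is finite and the subject passes with positive probability. Beyond it they grow exponentially along a subsequence.

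Suppose $t_c<\infty$. Power is monotone in $n$, so for every target strictly between $1-e^{-\Lambda(t_c)}$ and $1$, the least sample size $\bar n$ attaining it satisfies

$$
\log\bar n=\log t_c-\log\varepsilon+o(1).
$$

GMT summarise their simulations by a regression of this form. In our model its limiting slope is $-1$, and its intercept is the same for all high targets. Their simulated design has four goods and two states, so these are not predictions for their reported coefficients.

The next result describes how badly a rejected subject fails. Put

$$
z_*(t)=\min_{\theta>0}\frac1\theta\log\frac{t\rho(\theta)}\theta .
$$

**Theorem 4.2.** *Let $\varepsilon\to0$, $n\varepsilon\to t\in(0,\infty)$ and $z\ge0$. Then*

$$
\mathbb P(Z_n\le z\varepsilon)\ \longrightarrow\
\begin{cases}0,& z<z_*(t),\\ e^{-\Lambda(t,z)},& z>z_*(t).\end{cases}
$$

*If $t>t_c$, then $z_*(t)>0$, and the limit law of $Z_n/\varepsilon$ has an atom of mass $e^{-\Lambda(t,z_*(t))}>0$ at $z_*(t)$.*

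Above the threshold, long cycles put a deterministic floor under the index. The index exceeds this floor at first order only when the sample happens to contain a worse short cycle.

### 4.3 Locating the Threshold

Part of the wedge is harmless. Multiplying marginal utility at level $y$ by $e^{\varepsilon\phi(y)}$ turns $\xi$ into the residual

$$
R_\phi=\xi-\phi(y)+\phi(y').
$$

Let $\psi$ be the positive unit eigenfunction of $K_0$ on $V$. Let $P$ be the probability measure $\rho(0)^{-1}\psi(y)\psi(y')J(y,y';d\xi)\,dy\,dy'$. Taking infima over measurable $\phi:V\to\mathbb R$, define

$$
\sigma_2=\inf_\phi\|R_\phi\|_{L^2(P)},\qquad\sigma_\infty=\inf_\phi\|R_\phi\|_{L^\infty(P)}.
$$

**Theorem 4.3.** *Let $\kappa=\max_{\theta>0}\theta/\cosh\theta=0.6627\ldots$. With the convention $1/0=\infty$,*

$$
\frac{\kappa}{\rho(0)\,\sigma_\infty}\ \le\ t_c\ \le\ \frac{\kappa}{\rho(0)\,\sigma_2},
$$

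*and both inequalities can hold with equality. Moreover, $t_c=\infty$ if and only if $R_\phi=0$ holds $P$-almost surely for some $\phi$.*

So the threshold is finite unless the departure is, to first order, a change of marginal utility. The constant $\kappa$ is the Laplace limit, known from Kepler's equation.

*Remark.* The total mass of $J$ is $S(S-1)$. Testing the symmetric operator $K_0$ on the indicator of $V$ gives $\rho(0)\ge S(S-1)/|V|$, and therefore

$$
t_c\le\frac{\kappa\,|V|}{S(S-1)\,\sigma_2}.
$$

For a given range of levels and a given mean-square residual, this bound falls quadratically in the number of states.

### 4.4 Two Behavioural Alternatives

Take two equally likely states and $u=\log$. Let $b_s=\log(I/(2p_s))$, for $s=1,2$, be independent and uniform on $[0,W]$. Write $\tau=2t/W$.

*Example 1 (Mistaken beliefs).* The subject maximises $e^\varepsilon\log x_1+\log x_2$. Then $\rho(\theta)=(2/W)\cosh\theta$, so $t_c=\kappa W/2\approx0.331\,W$, and

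$$
\Lambda(t)=\sum_{k\ge1}\frac{\tau^k}{k\cdot k!\,2^k}\sum_{0\le j<k/2}\binom kj(k-2j)^k
=\frac\tau2+\frac{\tau^2}4+\frac{5\tau^3}{24}+\cdots.
$$

Here $\sigma_2=\sigma_\infty=1$, so both bounds of Theorem 4.3 are attained.

*Example 2 (Disappointment aversion).* The subject maximises $e^\varepsilon\log\min(x_1,x_2)+\log\max(x_1,x_2)$. This is Gul's (1991) model, a member of the betweenness class that GMT discuss. Then

$$
\rho(\theta)=\frac2W\,\frac{\sinh\theta}\theta,\qquad
t_c=\frac W2\max_{\theta>0}\frac{\theta^2}{\sinh\theta}\approx0.552\,W,\qquad
\Lambda(t)=\frac{\tau^3}{36}+O(\tau^4).
$$

In both examples limiting power stays below $0.65$ until the threshold and then jumps to one. Example 2 with $W=\log10$ is the illustration in the Introduction.

## 5 Conclusion

The sensitivity that GMT observed by simulation has an exact counterpart in portfolio choice. The test of risk-averse expected utility detects departures of order $1/n$, up to logarithms, however many states there are. Against local alternatives its limiting power is explicit and discontinuous. An experimenter who wants high power against a given departure should therefore plan around the single number $t_c/\varepsilon$.

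Several questions remain. We do not know whether the logarithms in Theorem 3.1 are needed. Theorem 4.1 does not cover $t=t_c$ and gives no rate of convergence, which may be slow near the jump. Finally, our arguments use concavity, known probabilities and one good per state.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Numbers $e^{v^i_s}$ are supergradients of a common $u\in\mathcal U$ at the points $x^i_s$ if and only if

$$
x^i_s<x^j_{s'}\implies v^j_{s'}-v^i_s\le0.
$$

For sufficiency, take $u$ piecewise linear with kinks at the observed payoffs. Definition 1 adds the constraints $v^i_{s'}-v^i_s\le r^i_{s'}-r^i_s+c$ for $s\ne s'$.

Form a digraph on the pairs $(i,s)$. It has a *comparison* arc $(i,s)\to(j,s')$ of weight $0$ whenever $x^i_s<x^j_{s'}$. It has a *switch* arc $(i,s)\to(i,s')$ of weight $r^i_{s'}-r^i_s+c$ whenever $s\neq s'$. A system of difference constraints is feasible exactly when its digraph has no closed walk of negative weight. Every $c$-violation is such a walk.

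Conversely, take a negative closed walk with the fewest arcs. Two consecutive comparisons could be merged. Since $c\ge0$, two consecutive switches could be merged or cancelled without raising the weight. So the two kinds of arc alternate.

Suppose one observation carries two switches, $s\to s'$ and $\bar s\to\bar s'$. Replace them by $s\to\bar s'$ and $\bar s\to s'$, omitting an arc whose ends coincide. This splits the walk into two shorter closed walks of no greater total weight. One of them is negative, a contradiction. Hence the observations are distinct and the walk is a $c$-violation.

There are finitely many cycles, so the least value in Definition 1 is attained. ∎

### A.2 Proof of Theorem 3.1

Write $\ell_u(\omega)=\min_{x\in X_u(\omega)}\|g(\omega)-x\|_\omega$. All bundles costing $I$ have the same norm, so $\ell_u\le2\|g\|_\omega\le2M$.

**Step 1: one grid.** Fix an integer $m$ with $1\le m\le n$. Let $\eta=M/m$ and $a_s=\lceil g_s(\omega)/\eta\rceil$. For $h=(h_0,\dots,h_m)\ge0$, put $h_{-1}=0$ and

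$$
C_h=\big\{\omega:\ e^{r_s}h_{a_s-1}\le e^{r_{s'}}h_{a_{s'}}\text{ for all }s,s'\big\}.
$$

To $u\in\mathcal U$ associate $h_a=1/u'_+(a\eta)$, where $u'_+$ is the right derivative. Only $h_0$ can vanish. We claim that

$$
\ell_u(\omega)=0\ \implies\ \omega\in C_h\ \implies\ \ell_u(\omega)\le2\eta. \tag{3}
$$

If $\ell_u(\omega)=0$, then (1) and concavity give $e^{r_s}h_{a_s-1}\le1/\lambda\le e^{r_s}h_{a_s}$ for all $s$. This proves the first implication.

Now let $\omega\in C_h$. If $\min_se^{r_s}h_{a_s}=0$, then every $a_s\le1$, and $\ell_u\le2\|g\|_\omega\le2\eta$. Otherwise call this minimum $1/\lambda$. Then $h_{a_s-1}\le1/(\lambda e^{r_s})\le h_{a_s}$. So there is $\tilde x_s\ge0$ in $[(a_s-1)\eta,a_s\eta]$ with $\lambda e^{r_s}\in\partial u(\tilde x_s)$. In particular $\|g-\tilde x\|_\omega\le\eta$.

Take $x\in X_u(\omega)$, with multiplier $\lambda'$. If $\lambda'\ne\lambda$, monotonicity of $\partial u$ gives $x\ge\tilde x$ or $x\le\tilde x$. If $\lambda'=\lambda$, both points lie in the product of intervals on which (1) holds with multiplier $\lambda$. In that case move from $\tilde x$ towards $x\vee\tilde x$ or $x\wedge\tilde x$ until the cost equals $I$, and take the point reached as $x$.

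Either way, some $x\in X_u(\omega)$ is ordered with $\tilde x$. Hence

$$
\|x-\tilde x\|_\omega=\frac{|p\cdot(g-\tilde x)|}{\sum_sp_s}\le\eta,
$$

which proves (3).

**Step 2: counting.** For one budget, group the states by the value of $a_s$ and keep the tightest inequality for each ordered pair of groups. Membership of $C_h$ is then decided by at most $(m+1)^2$ homogeneous linear inequalities in $h$. Homogeneous half-spaces in $\mathbb R^{m+1}$ have VC dimension $m+1$. By Sauer's lemma, the number of subsets that the sets $C_h$ cut out of any $2n$ budgets is at most

$$
\Pi=\big(2n(m+1)^2+1\big)^{m+1}\le n^{12m}.
$$

We use the double-sampling bound of Blumer et al. (1989, Appendix A2). It states that, if $n\beta\ge8$, the probability that some $C_h$ contains all $n$ sampled budgets while $\mu(C_h)<1-\beta$ is at most $2\Pi\,2^{-n\beta/2}$.

**Step 3: all grids.** Apply this bound with $m=2^j$, for $j=1,\dots,L$ where $L=\lfloor\log_2n\rfloor$, and with

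$$
\beta_j=\frac2n\Big(12\cdot2^j\log_2n+j+2+\log_2\frac1\delta\Big).
$$

The failure probabilities sum to at most $\delta$. Outside the failure events, (3) shows that every rationalising $u$ has $\mu(\ell_u>2M2^{-j})\le\beta_j$ for each $j$. Since $\ell_u\le2M$,

$$
\mathsf{err}(g,u)\le2M\Big(2^{-L}+\sum_{j=1}^L2^{-j}\beta_j\Big)
\le\frac Mn\Big(20+48\log_2^2n+4\log_2\frac1\delta\Big)\le\varepsilon(n,\delta).
$$

If $d(g)>\varepsilon(n,\delta)$, no such $u$ exists, so $\mathcal T$ rejects. ∎

### A.3 The operator and the series

The measure $J^\varepsilon\,dy\,dy'$ is invariant under $(y,y',\xi)\mapsto(y',y,-\xi)$. By Assumption 2 and dominated convergence it converges weakly to $J\,dy\,dy'$. The limit therefore has the same symmetry, has mass $S(S-1)$, and is carried by pairs $(y,y')\in V\times V$. In particular $K_{-\theta}$ is the adjoint of $K_\theta$.

We use two classical facts. Let $K\geq 0$ be a bounded kernel on $V\times V$ that is irreducible in the sense of part 2 of Assumption 2. Let $\rho$ be its spectral radius and $\lambda_i$ its eigenvalues, with algebraic multiplicity.

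- *Jentzsch's theorem* (Schaefer, 1974, Theorem V.6.6). The number $\rho$ is a positive eigenvalue, and its eigenspace is spanned by an almost everywhere positive function.
- *The theorems of Lidskii and Weyl* (Simon, 2005, Chapters 1 and 3). For $k\ge2$, $\int\prod_{j\in\mathbb Z/k}K(y_j,y_{j+1})\,dy=\operatorname{tr}K^k=\sum_i\lambda_i^k$. Also $\sum_i|\lambda_i|^2\le\|K\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the $L^2$ norm of the kernel.

The adjoint also has a positive eigenfunction, which is not orthogonal to that of $K$. Hence $\rho$ is algebraically simple. The second fact gives

$$
\operatorname{tr}K^k\le\|K\|_{HS}^2\,\rho^{k-2},\qquad\limsup_k\,(\operatorname{tr}K^k)^{1/k}=\rho. \tag{4}
$$

The equality holds because $\sum_{k\ge2}x^k\operatorname{tr}K^k=\sum_ix^2\lambda_i^2/(1-x\lambda_i)$ has a pole at $x=1/\rho$.

Write $m_k(\theta)=\int e^{\theta\Sigma}dJ_k$. For $k\ge2$ this equals $\operatorname{tr}K_\theta^k$.

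**Lemma 2.** *The function $\log\rho$ is even, convex and differentiable. If it is constant, then $t_c=\infty$. Otherwise $t_c$ is finite and the supremum defining it is attained.*

*Proof.* Evenness follows from adjointness. Convexity follows from Hölder's inequality for $m_k$ and (4). So $\rho(\theta)$ is a continuous choice of an isolated simple eigenvalue of the analytic family $K_\theta$. Such an eigenvalue is analytic (Kato, 1976, Section VII.1.3). Finally, a nonconstant even convex function grows at least linearly. In that case $\theta/\rho(\theta)$ tends to zero at both ends of $(0,\infty)$. ∎

**Lemma 3.** *The minimum defining $z_*=z_*(t)$ is attained, and $\Lambda(t,z)<\infty$ if and only if $z\ge z_*$.*

*Proof.* Let $H(\theta)=\log(t\rho(\theta)/\theta)$ and $\beta=\lim_{\theta\to\infty}\theta^{-1}\log\rho(\theta)\in[0,B]$. Convexity gives $\log\rho(\theta)\le\log\rho(0)+\beta\theta$. So $H(\theta)/\theta$ tends to $\beta$ at infinity and is eventually strictly below $\beta$. It tends to $+\infty$ at zero. Hence the minimum is attained.

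For any $\theta>0$ we have $a_+^k\le(k/(e\theta))^ke^{\theta a}$. Together with Stirling's bound $k!\ge2.5\sqrt k\,(k/e)^k$, this gives

$$
\nu_k(t,z)\le0.4\,k^{-3/2}\Big(\frac{te^{-\theta z}}\theta\Big)^km_k(\theta). \tag{5}
$$

If $z\ge z_*$, take the minimising $\theta$. Then $te^{-\theta z}\rho(\theta)/\theta\le1$, and (4) gives $\nu_k=O(k^{-3/2})$.

Let $z<z_*$. The function $H(\theta)-\theta z$ is at least $\theta(z_*-z)$ and diverges at zero. It therefore attains a positive minimum at some $\theta>0$, where

$$
(\log\rho)'(\theta)=z+1/\theta.
$$

Pass to a subsequence with $m_k(\theta)^{1/k}\to\rho(\theta)$, and let $Q_k$ be the probability measure $e^{\theta\Sigma}J_k/m_k(\theta)$. By (4), for each fixed real $a$,

$$
\int e^{a\Sigma}\,dQ_k\le\Big(\frac{\rho(\theta+a)}{\rho(\theta)}\Big)^ke^{o(k)}.
$$

Markov's inequality, with small $a$ of either sign, shows that $\Sigma/k\to z+1/\theta$ in $Q_k$-probability. So for $0<\gamma<1/\theta$ and large $k$ in the subsequence,

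$$
\nu_k=\frac{t^km_k(\theta)}{k\cdot k!}\int(\Sigma-kz)_+^ke^{-\theta\Sigma}dQ_k
\ \ge\ \frac{t^km_k(\theta)}{2k\cdot k!}\,k^k\Big(\frac1\theta-\gamma\Big)^ke^{-k(\theta z+1+\theta\gamma)}.
$$

Taking $k$-th roots and then letting $\gamma\to0$ gives $\limsup_k\nu_k^{1/k}\ge e^{H(\theta)-\theta z}>1$. ∎

### A.4 Counting violations

Fix $z\ge0$, and let $\varepsilon\to0$ with $n\varepsilon\to t$. Let $N_k$ be the number of $k$-cycles that are $z\varepsilon$-violations.

For a given cycle, write $y_j$ and $y_j'$ for the levels of observation $i_j$ in states $s_j$ and $s_j'$, and $\xi_j$ for the corresponding wedge. Define the gaps $w_j=(y_{j+1}-y_j')/\varepsilon$. The sum in (2) equals $\varepsilon\sum_j(\xi_j-w_j)$. So the cycle is a violation exactly when

$$
w_j>0\ \text{ for all }j,\qquad\sum_jw_j<\sum_j\xi_j-kz. \tag{6}
$$

**Lemma 4.** *For each $k$, $\mathbb EN_k\to\nu_k(t,z)$. If $z>z_*(t)$, there are $C$ and $\gamma<1$ such that, for all small $\varepsilon$, $\mathbb EN_k\le C\gamma^k$ for all $k\ge2$.*

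*Proof.* **Step 1: cycles without ties.** First count violations with $y_j\ne y_j'$ for all $j$. There are $n(n-1)\cdots(n-k+1)/k$ cyclic orders of $k$ observations. Sum over states and substitute $y_j'=y_{j+1}-\varepsilon w_j$. The expected count is

$$
\frac{n\cdots(n-k+1)\,\varepsilon^k}{k}\int dy\int_{w>0}dw\int\mathbf 1\Big\{\sum_jw_j<\Sigma-kz\Big\}\prod_jJ^\varepsilon(y_j,y_{j+1}-\varepsilon w_j;d\xi_j).
$$

The innermost integral is uniformly bounded, and vanishes unless $y\in[-B,B]^k$ and $w\in(0,kB)^k$. For almost every $y$ the product measures converge weakly, by Assumption 2; its diagonal clause covers $k=1$. For such $y$, the half-space in the indicator is a continuity set of the limit for all but countably many values of $\sum_jw_j$.

Dominated convergence therefore applies. The simplex $\{w>0:\sum_jw_j<a\}$ has volume $a_+^k/k!$, so the limit is $\nu_k(t,z)$.

**Step 2: an operator bound.** Fix $\theta>0$. Let $d_\varepsilon(y)$ be the density of the measure $\sum_{s\ne s'}\mathbb E[e^{\theta\xi^\varepsilon_{ss'}};\,y^\varepsilon_s=y^\varepsilon_{s'}\in dy]$. By Assumption 1 it is $O(\varepsilon)$ and supported in $[-B,B]$. Define

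$$
\begin{aligned}
G_\varepsilon(y,y')&=\int_0^\infty\theta e^{-\theta w}\int e^{\theta\xi}J^\varepsilon(y,y'-\varepsilon w;d\xi)\,dw,\\
D_\varepsilon(y,y')&=d_\varepsilon(y)\,\frac\theta\varepsilon\,e^{-\theta(y'-y)/\varepsilon}\,\mathbf 1\{y'>y\},
\end{aligned}
$$

and let $T_\varepsilon=G_\varepsilon+D_\varepsilon$.

We have $G_\varepsilon\to K_\theta$ almost everywhere. For $\varepsilon\le1$, $G_\varepsilon$ is dominated by a constant multiple of $\mathbf 1\{|y|\le B,\ y'\ge-B\}\min(1,e^{-\theta(y'-B)})$. Also $\|D_\varepsilon\|_{HS}^2=O(\varepsilon)$. Hence both $G_\varepsilon$ and $T_\varepsilon$ converge to $K_\theta$ in Hilbert–Schmidt norm.

The indicator of (6) is at most $\prod_je^{\theta(\xi_j-z-w_j)}\mathbf 1\{w_j>0\}$. Taking expectations gives, for $k\ge2$,

$$
\mathbb EN_k\le\frac1k\Big(\frac{n\varepsilon\,e^{-\theta z}}\theta\Big)^k\operatorname{tr}T_\varepsilon^k. \tag{7}
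$$

Violations with $y_j=y_j'$ for some $j$ obey the same bound with $\operatorname{tr}T_\varepsilon^k-\operatorname{tr}G_\varepsilon^k$ in place of the trace. This difference tends to zero for each fixed $k\ge2$. For $k=1$, a tie gives $w_1=0$, which is not a violation. Together with Step 1, this proves the first claim.

**Step 3: long cycles.** If $z>z_*$, choose $\theta>0$ and $\bar\rho>\rho(\theta)$ with $te^{-\theta z}\bar\rho/\theta<1$. By the spectral radius formula, $\|K_\theta^m\|<\bar\rho^{\,m}$ for some $m$. The same then holds for $T_\varepsilon$ when $\varepsilon$ is small. Hence $\|T_\varepsilon^j\|\le C\bar\rho^{\,j}$, uniformly in $j$ and small $\varepsilon$. Inserting $\operatorname{tr}T_\varepsilon^k\le\|T_\varepsilon\|_{HS}^2\|T_\varepsilon^{k-2}\|$ into (7) proves the second claim. ∎

**Lemma 5.** *For each fixed $m$,*

$$
\mathbb P(N_1+\dots+N_m=0)\to\exp\Big(-\sum_{k\le m}\nu_k(t,z)\Big).
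$$

*Proof.* For each cycle $\alpha$ of length at most $m$, let $X_\alpha$ indicate that it is a violation, and let $N=\sum_\alpha X_\alpha$. Write $\alpha\sim\beta$ if the two cycles share an observation. Then $X_\alpha$ is independent of the family $(X_\beta)_{\beta\not\sim\alpha}$. Under this condition, Theorem 1 of Arratia, Goldstein and Gordon (1989) gives

$$
\big|\mathbb P(N=0)-e^{-\mathbb EN}\big|\le\sum_{\alpha\sim\beta}\mathbb EX_\alpha\,\mathbb EX_\beta+\sum_{\alpha\sim\beta,\ \alpha\ne\beta}\mathbb E[X_\alpha X_\beta].
$$

By exchangeability, the first sum is at most $m^2(\mathbb EN)^2/n\to0$. By Lemma 4, it remains to show that the second sum vanishes.

Fix $\alpha\sim\beta$ with $\alpha\ne\beta$, involving $v$ observations in total. Call a pair $(i,s)$ used by either cycle a *slot*, and let $a$ be the number of slots. Join two slots if either cycle compares them in (2). Call the resulting components *clusters*, and let $c$ be their number.

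If both cycles are violations, (6) forces the levels within each cluster to differ by $O(\varepsilon)$. The $vS$ levels of these observations then lie in a union of $O(\varepsilon^{-(vS-a+c)})$ cubes of side $\varepsilon$. By Assumption 1 and independence, each cube has probability $O(\varepsilon^{vS})$. Thus

$$
\mathbb E[X_\alpha X_\beta]=O(\varepsilon^{a-c}).
$$

Now form the bipartite multigraph whose vertices are the $v$ observations and the $c$ clusters. Each slot is an edge joining its observation to its cluster. Both $\alpha$ and $\beta$ trace closed walks with no repeated edge. These walks meet and together cover the graph. So the graph is connected and contains a circuit, which gives $a\ge v+c$.

If $a=v+c$, the graph has exactly one circuit, and each walk goes around it once. Since $\alpha\ne\beta$, they go in opposite directions. They then require opposite strict inequalities in (2), so $X_\alpha X_\beta=0$.

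Otherwise $a-c\ge v+1$. There are $O(n^v)$ pairs for each $v\le2m$, and they contribute $O(n^v\varepsilon^{v+1})\to0$. ∎

### A.5 Proof of Theorems 4.1 and 4.2

By Lemma 1, $Z_n\le z\varepsilon$ exactly when all $N_k$ vanish. So for every $m$,

$$
0\le\mathbb P(N_1+\dots+N_m=0)-\mathbb P(Z_n\le z\varepsilon)\le\sum_{k>m}\mathbb EN_k.
$$

Let $\varepsilon\to0$ and then $m\to\infty$. If $z>z_*$, Lemmas 4 and 5 give the limit $e^{-\Lambda(t,z)}$. If $z<z_*$, the left inequality and Lemmas 3 and 5 give the limit $0$.

From the definitions and attainment of the minimum, $z_*(t)<0$ for $t<t_c$ and $z_*(t)>0$ for $t>t_c$. Taking $z=0$ gives the two limits in Theorem 4.1. If $t_c<\infty$, Lemma 2 gives $z_*(t_c)=0$, so $\Lambda(t_c)<\infty$ by Lemma 3.

By monotone convergence, $\Lambda(t)\uparrow\Lambda(t_c)$ as $t\uparrow t_c$, and $\Lambda(t,z)\uparrow\Lambda(t,z_*)<\infty$ as $z\downarrow z_*$. This gives the sizes of the jump and the atom. The limit law is proper because $\Lambda(t,z)=0$ for $z\ge B$. ∎

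### A.6 Proof of Theorem 4.3

The map $(y,y',\xi)\mapsto(y',y,-\xi)$ preserves $J$ and $P$, and changes the sign of every $R_\phi$.

Fix $\theta>0$. Let $a$ be the positive eigenfunction of $K_\theta$, and put $\phi=\theta^{-1}\log(a/\psi)$. Then

$$
\int\cosh(\theta R_\phi)\,dP=\int e^{\theta R_\phi}\,dP
=\frac1{\rho(0)}\iint\frac{\psi(y)^2}{a(y)}K_\theta(y,y')a(y')\,dy'\,dy
=\frac{\rho(\theta)}{\rho(0)}. \tag{8}
$$

The function $x\mapsto\cosh\sqrt x$ is convex and increasing. Jensen's inequality therefore gives $\rho(\theta)\ge\rho(0)\cosh(\theta\sigma_2)$.

Next take any $\phi$ with $|R_\phi|\le\sigma$ almost surely, and let $\tilde K(y,y')=\int e^{\theta R_\phi}J(y,y';d\xi)$. This kernel is bounded and irreducible. The terms in $\phi$ cancel around a cycle, so $\operatorname{tr}\tilde K^k=\operatorname{tr}K_\theta^k$ for $k\ge2$. By (4), $\tilde K$ has spectral radius $\rho(\theta)$. If $\tilde a$ is its positive unit eigenfunction, symmetry gives

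$$
\rho(\theta)=\int\tilde a(y)\tilde a(y')\cosh(\theta R_\phi)\,J(y,y';d\xi)\,dy\,dy'\le\rho(0)\cosh(\theta\sigma).
$$

We have shown that

$$
\rho(0)\cosh(\theta\sigma_2)\le\rho(\theta)\le\rho(0)\cosh(\theta\sigma_\infty).
$$

Taking the supremum of $\theta/\rho(\theta)$ gives both bounds on $t_c$. Example 1 attains them.

If some $R_\phi$ vanishes, then $\sigma_\infty=0$ and $t_c=\infty$. Conversely, if $t_c=\infty$, then $\rho$ is constant by Lemma 2. Equation (8) then forces $R_\phi=0$ almost surely. ∎

### A.7 Proof of Proposition 1

The demand $x$ is interior, and it is $C^1$ by the implicit function theorem. It has the $C^1$ inverse $q_s=\pi_su'(x_s)/\sum_j\pi_jx_ju'(x_j)$. Hence $q\mapsto y^0(q)$ is a diffeomorphism onto its image.

On a compact neighbourhood of the support of $q$, we have $y^\varepsilon\to y^0$ in $C^1$. So for small $\varepsilon$ the map $y^\varepsilon$ is also injective and nonsingular there. Since $r_s+y_s^0$ does not depend on $s$,

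$$
\xi^\varepsilon_{ss'}\to A(x_s)f_s-A(x_{s'})f_{s'}\quad\text{uniformly}.
$$

By change of variables, the densities $\varphi^\varepsilon$ of $y^\varepsilon$ are uniformly bounded and supported in a common compact set. This gives Assumption 1.

Suppose $v_\varepsilon\to v$ in $\mathbb R^S$. If $v$ lies in the support of $\varphi^0$, the preimages of $v_\varepsilon$ under $y^\varepsilon$ converge to the preimage of $v$ under $y^0$. The densities and wedges at these points then converge too. If $v$ lies outside that support, $\varphi^\varepsilon(v_\varepsilon)=0$ eventually. Integrating out the other $S-2$ coordinates gives part 1 of Assumption 2 at every point.

Finally, suppose $V_1,V_2$ split $V$ as in part 2. Then $\mathbf 1_{V_1}(y_1)=\dots=\mathbf 1_{V_1}(y_S)$ almost everywhere on the connected open set $\{\varphi^0>0\}$. On any box inside this set, the common value is a function of $y_1$ alone and also of $y_2$ alone, so it is almost everywhere constant. By connectedness it is constant on the whole set. One of $V_1,V_2$ therefore carries no mass of $J$, contradicting the definition of $V$. ∎

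### A.8 Calculations for the examples

With $u=\log$ and equal probabilities, $y_s=\log x_s$ and $\varepsilon\xi_{ss'}=\log\big(p_sx_s/(p_{s'}x_{s'})\big)$.

*Example 1.* The vector $y^\varepsilon$ is a translate of $b$ by $O(\varepsilon)$, and $\xi_{12}=-\xi_{21}=1$. Both assumptions hold with $J=W^{-2}(\delta_1+\delta_{-1})$ on $[0,W]^2$.

The operator $K_\theta$ has rank one, with eigenvalue $(2/W)\cosh\theta$. The measure $J_k$ has mass $(2/W)^k$, and after normalisation the $\xi_j$ are independent fair signs. This gives the stated series. Under $P$, the sign $\xi$ is independent of $(y,y')$, so $\sigma_2=\sigma_\infty=1$.

Since $m_k(\theta)=\rho(\theta)^k$ for all $k\ge1$, inequality (5) at the maximiser of $\theta/\rho(\theta)$ gives

$$
\Lambda(t_c)\le0.4\sum_{k\ge1}k^{-3/2}<1.046.
$$

*Example 2.* On each of the regions $b_1-b_2>\varepsilon$ and $b_2-b_1>\varepsilon$, the vector $y^\varepsilon$ is a translate of $b$ by $O(\varepsilon)$, with $|y_1-y_2|=|b_1-b_2|-\varepsilon$. There $\xi_{ss'}=\operatorname{sgn}(y_{s'}-y_s)$. On the remaining strip the subject chooses $x_1=x_2$. The wedge is then at most $1$ in absolute value, and the common level has density at most $2\varepsilon/W^2$.

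Both assumptions hold with $J=2W^{-2}\delta_{\operatorname{sgn}(y'-y)}$ off the diagonal of $[0,W]^2$ and $J=2W^{-2}\delta_{-1}$ on it. Thus $\Sigma=-1$ for $k=1$ and $\Sigma=0$ for $k=2$. For $k=3$, $\Sigma=\pm1$ with equal mass. So at $z=0$ we have $\nu_1=\nu_2=0$ and $\nu_3=\tau^3/36$.

Take $\phi(y)=-2y/W$. Then $R_\phi=1-2\{(y'-y)/W\}$, where braces denote the fractional part. The kernel $\tilde K$ of Section A.6 is therefore a convolution on a circle, with constant positive eigenfunction. Direct integration gives

$$
\rho(\theta)=\frac2W\frac{\sinh\theta}\theta,\qquad\|\tilde K\|_{HS}^2=\rho(\theta)^2\,\theta\coth\theta.
$$

The maximiser of $\theta/\rho(\theta)$ satisfies $\theta\coth\theta=2$. Applying (4) to $\tilde K$, and then (5), gives

$$
\Lambda(t_c)\le0.8\sum_{k\ge3}k^{-3/2}<1.01.
$$

In both examples it follows that $1-e^{-\Lambda(t_c)}<0.65$. ∎
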